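# Census versus Polling: The Cost of Tracking the Dominant Mode of a Nonnegative Symmetric Gaussian Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the linear network model of Arabneydi and Aghdam, a decision maker either collects the dominant mode, which is a weighted average of all $n$ states, or estimates it. We ask how many nodes must be consulted when reports are bought one at a time. The network matrix is assumed symmetric and nonnegative with spectral radius at most one, the noises are i.i.d. Gaussian, and each report is exact but is credible only with probability $q$. We give a lower bound on the error of every adaptive strategy and an upper bound for random polling, both in terms of the diagonal of a Green function. For homogeneous networks, which include vertex-transitive ones, the bounds match up to a factor of two: if any strategy attains error $e$ with $r<n/2$ requests per step, uniform random polling attains error at most $2e+1$ with $2r$ requests. For averaging dynamics on large homogeneous expanders and on large tori of dimension at least two, we find the optimal rate with its exact leading constant as the tolerated error grows. For every stable stationary network in the class, homogeneous or not, we show that the value of any set of reports, taken at arbitrary nodes and times, is at most the sum of their separate values. This gives a closed formula for the price above which no report should ever be bought.

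## I. Introduction

The quantity that an operator monitors in a network is often a single number, such as the mean opinion of a population. No node holds that number. Measuring it exactly requires a *census* of all nodes, whose cost grows with the size of the network. The alternative is *polling*, in which a few nodes are consulted at each step. Since nodes influence one another, a report also carries information about nodes that were not asked.

Arabneydi and Aghdam [1] study when to collect such data and when to estimate them. In their linear model, the data are the dominant modes of a weighted graph and the action is binary, so that every collection is in effect a census. The remaining modes then play no role. They obtain near-optimal schedules, introduce a certainty threshold beyond which estimation is preferred, and compare a star with a complete graph. Their social network example mentions rewards paid to participants, which suggests a price per report. This raises a question: *how many individual reports does the dominant mode cost?*

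The question is a sensor scheduling problem in the sense of [2]. For general linear systems, optimal schedules can be approximated by periodic ones [3], but even the selection of a fixed sensor set is hard to approximate within a constant factor [4]. The mean-square error is not supermodular in general [5]. Greedy methods have guarantees based on approximate supermodularity [6], but these degenerate as the measurement noise vanishes. The relaxation of [7] is tight for noisy sensors in continuous time. It lets a sensor supply a fraction of its precision, and so gives no useful bound for exact reports. Random schedules can be analyzed by modified Riccati equations [8], [9], and our upper bounds use that method. To show that such a schedule is nearly optimal, one also needs a lower bound that holds for all schedules.

The closest structural results concern a single snapshot. Variance reduction is submodular for Gaussian free fields [10], [11], and submodularity has been studied for estimating the equilibrium average opinion of a noisy DeGroot model [12]. Once reports from different times are combined, submodularity fails even for two nodes (Remark 1). Repeated surveys are also classical in statistics [13], and the dependence of the fluctuations of consensus networks on topology is well understood [14], [15]. To our knowledge, these works do not determine the number of reports needed to track a network average.

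Section II states two problems, and Section III bounds the joint value of a set of reports. The trade-off between reports and error is studied in Section IV and sharpened in Section V. Section VI gives the certainty threshold. Examples and conclusions follow in Sections VII and VIII, and the longer proofs are in the appendices.

### A. Notation

We write $\mathbb N_n=\{1,\dots,n\}$. The $i$-th entry of a vector $x$ is $x^i$, the $i$-th unit vector is $\delta_i$, and $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. Inequalities and maxima of vectors are entrywise, and $\preceq$ is the positive semidefinite order. For a set $\Omega$ of node–time pairs, $s_\Omega=(s^i_\tau)_{(i,\tau)\in\Omega}$. For a matrix $B$ and a sequence of vectors $y=(y_\tau)_{\tau\le t}$, put
$$Q_B(y)=\sum_{\tau\le t}\|y_\tau-By_{\tau-1}\|^2 .$$

### B. Main contributions

All results concern the nonnegative symmetric Gaussian model of Assumption 1.

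1. In a stable stationary network, the variance of a nonnegative combination of states that is explained by several reports is at most the sum of the variances they explain separately (Theorem 1).
2. We bound the error of every adaptive strategy from below, and that of an explicit random polling strategy from above (Theorems 2 and 3). In homogeneous networks and at rates below $n/2$, random polling loses at most a factor of two in rate, and a factor of two plus one unit in error (Theorem 4). These constants do not depend on $n$, $q$ or the spectral gap.
3. In homogeneous averaging networks whose Green function varies slowly, random polling is asymptotically optimal as the tolerated error grows (Theorem 5 and Corollary 2).
4. We find the exact certainty threshold of every stable stationary network (Theorem 6).

For networks that are not homogeneous, the bounds in item 2 hold but need not match.

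## II. Problem Formulation

Consider $n$ nodes whose joint state $s_t\in\mathbb R^n$ obeys
$$s_t=As_{t-1}+w_t,\qquad t\ge1. \tag{1}$$

**Assumption 1.** The matrix $A$ is symmetric and has nonnegative entries. It has a unit eigenvector $v$ with positive entries and eigenvalue $\lambda\in(0,1]$. The noises $w_t$ are i.i.d. with law $\mathcal N(0,I)$, and $s_0$ is a zero-mean Gaussian vector independent of them.

This assumption is in force throughout. By the Perron–Frobenius theorem, every connected graph has a positive eigenvector, and the eigenvalues $\lambda_1=\lambda,\lambda_2,\dots,\lambda_n$ satisfy $|\lambda_j|\le\lambda$. We call the network *stable* if $\lambda<1$ and *averaging* if $\lambda=1$.

The data of interest are the dominant mode $m_t=v^\intercal s_t$. This is $\sqrt n$ times the weighted average used in [1]. With this scaling, one step of noise adds one unit of variance to $m_t$.

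At time $t$, the decision maker sends requests to a set of nodes $a_t\subseteq\mathbb N_n$. Each $i\in a_t$ reports $s^i_t$. The report is credible if $\eta^i_t=1$ and is replaced by a blank otherwise. The variables $\eta_t^i$ are i.i.d. Bernoulli with mean $q\in(0,1]$ and are independent of the states.

The set $a_t$ may depend on all earlier observations and on independent private randomness. The estimate $\hat m_t$ may be any function of the same information and the observations at time $t$. A *strategy* $g$ specifies both choices. We denote by $\Omega_t$ the set of pairs $(i,\tau)$, $\tau\le t$, at which credible reports were received.

### A. Problem statement

The long-run error and the request rate of $g$ are
$$e(g)=\limsup_{H\to\infty}\frac1H\sum_{t=1}^H\mathbb E(m_t-\hat m_t)^2,\qquad r(g)=\limsup_{H\to\infty}\frac1H\sum_{t=1}^H\mathbb E|a_t| . \tag{2}$$
Given a price $\ell\ge0$ per request and a discount factor $\gamma\in(0,1)$, its discounted cost is
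$$J(g)=\mathbb E\sum_{t=1}^\infty\gamma^{t-1}\big[(m_t-\hat m_t)^2+\ell|a_t|\big]. \tag{3}$$

**Problem 1.** Determine $r^*(e)=\inf\{r(g):e(g)\le e\}$, and find a strategy that comes close to it.

**Problem 2.** Determine the prices $\ell$ for which $J$ is minimized by never sending a request.

### B. Effective size of a network

For $\beta\in(0,1]$ with $\beta\lambda<1$, define
$$G(\beta)=(I-\beta^2A^2)^{-1},\qquad d_i(\beta)=(1-\beta^2\lambda^2)\,G_{ii}(\beta),\qquad \theta(\beta)=\frac1{1-\beta\lambda^2}. \tag{4}$$
The spectral decomposition of $A$ gives $(v^i)^2\le d_i(\beta)\le1$. Put
$$\underline D(\beta)=\min_i\frac{d_i(\beta)}{(v^i)^2},\qquad \overline D(\beta)=\sum_i d_i(\beta)=\sum_{j=1}^n\frac{1-\beta^2\lambda^2}{1-\beta^2\lambda_j^2}. \tag{5}$$
Since $\overline D$ is a weighted average of the ratios $d_i/(v^i)^2$, we have $1\le\underline D\le\overline D\le n$. One may read $\overline D(\beta)$ as a soft count of the modes that persist about as well as the dominant one over $1/(1-\beta)$ steps.

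**Definition 1.** The network is *homogeneous* if all entries of $v$ are equal and every even power of $A$ has a constant diagonal.

Every connected vertex-transitive weighted graph is homogeneous. In a homogeneous network $\underline D=\overline D=nd_i$, and we write $D$ for the common value.

## III. Value of Data

For a deterministic set $\Omega$, let $V_t(\Omega)=\operatorname{Var}(m_t\mid s_\Omega)$. This is a constant because the states are jointly Gaussian. The following standard observation (compare [2]) reduces adaptive strategies to fixed sets.

**Lemma 1.** *Every strategy satisfies $\mathbb E(m_t-\hat m_t)^2\ge\mathbb E\,V_t(\Omega_t)$.*

*Proof.* Condition on the private randomness and on all credibility variables, and fix $\Omega\subseteq\mathbb N_n\times\mathbb N_t$. By induction on time, the event $\{\Omega_t=\Omega\}$ is determined by $s_\Omega$, and on this event $\hat m_t$ is a function of $s_\Omega$. The residual $m_t-\mathbb E[m_t\mid s_\Omega]$ is independent of $s_\Omega$, with mean zero and variance $V_t(\Omega)$. The mean-square error on the event is therefore at least $V_t(\Omega)$. Average over $\Omega$. ∎

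It remains to limit what reports can achieve together, for instance by cancelling one another's fluctuations. The next lemma is the main tool.

**Lemma 2 (Interpolation under a ceiling).** *Let $B$ be symmetric and nonnegative with $\|B\|<1$, and let $G=(I-B^2)^{-1}$. Let $(h_\tau)_{\tau\le t}$, indexed by all integers up to $t$, be nonnegative vectors such that*
$$Bh_{\tau-1}\le h_\tau\quad\text{and}\quad Bh_\tau\le h_{\tau-1},\qquad\tau\le t. \tag{6}$$
*For every finite set $\Omega$ of pairs $(i,\tau)$ with $\tau\le t$, there is a sequence $y$ such that $0\le y\le h$, $y=h$ on $\Omega$, and*
$$Q_B(y)\le\sum_{(i,\tau)\in\Omega}\frac{(h^i_\tau)^2}{G_{ii}}. \tag{7}$$

*Proof.* See Appendix A. ∎

The proof solves the interpolation problem for each point separately and merges the solutions by a Snell envelope [16]. The input needed to produce the envelope is controlled by a discrete form of the Lewy–Stampacchia inequality for obstacle problems [17].

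**Assumption 2.** The network is stable and stationary, that is, $\lambda<1$ and $s_0$ has covariance $G(1)$.

**Theorem 1 (Subadditivity).** *Let Assumptions 1 and 2 hold. Let $Y$ be a finite linear combination of the variables $s^i_\tau$ with nonnegative coefficients. For every finite set $\Omega$,*
$$\operatorname{Var}\big(\mathbb E[Y\mid s_\Omega]\big)\le\sum_{(i,\tau)\in\Omega}\frac{\operatorname{Cov}(Y,s^i_\tau)^2}{\operatorname{Var}(s^i_\tau)}. \tag{8}$$

*Proof.* Extend the process to all integer times, so that $s_\tau=\sum_{k\ge0}A^kw_{\tau-k}$. With $G=G(1)$, we have $\operatorname{Cov}(s_\tau,s_\sigma)=A^{|\tau-\sigma|}G$. Write $Y=\sum_\sigma b_\sigma^\intercal s_\sigma$ with $b_\sigma\ge0$, and set
$$h_\tau=\operatorname{Cov}(s_\tau,Y)=\sum_\sigma A^{|\tau-\sigma|}Gb_\sigma .$$
The matrix $A^kG-A^{k+2}G=A^k$ is nonnegative for every $k\ge0$, so $h$ satisfies (6) with $B=A$.

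Choose $t$ beyond all times involved, take $y$ from Lemma 2, and put $Z=\sum_{\tau\le t}(y_\tau-Ay_{\tau-1})^\intercal w_\tau$. Telescoping gives $\operatorname{Cov}(s_\tau,Z)=y_\tau$. Thus $Y-Z$ is uncorrelated with $s_\Omega$, and $\mathbb E[Y\mid s_\Omega]=\mathbb E[Z\mid s_\Omega]$. The left side of (8) is therefore at most $\operatorname{Var}Z=Q_A(y)$, and (7) completes the proof. ∎

In the terminology of [18], the submodularity ratio at the empty set is at least one.

**Remark 1 (Submodularity fails).** Let $n=2$, $v=(1,1)^\intercal/\sqrt2$ and $A=\lambda vv^\intercal$. Suppose that both entries of $s_1$, the entry $s^1_3$, and $j\in\{0,1,2\}$ entries of $s_2$ are known. The conditional variance of $m_3$ is
$$\frac12\Big(1+\frac{\xi}{1+\xi}\Big),\qquad \xi=\frac{\lambda^2(2-j)}4 .$$
This is increasing and strictly concave in $\xi$. The second report at time 2 is therefore worth strictly more than the first.

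**Remark 2 (Signs matter).** Let $u=(1,-1)^\intercal/\sqrt2$ and $A=\rho uu^\intercal$ with $0<\rho<1$. In the stationary regime, take $Y=(s^1_1+s^2_1)/\sqrt2$ and let $\Omega$ consist of both nodes at time 1. The left side of (8) is $1$. The right side is $2(1-\rho^2)/(2-\rho^2)$, which tends to zero as $\rho\to1$. Without nonnegativity of $A$, no constant factor repairs (8).

## IV. Near-Optimal Strategies for Problem 1

This section does not use Assumption 2, so averaging networks are included.

### A. A lower bound for all strategies

**Theorem 2.** *Let Assumption 1 hold, and let $0<\beta<1$ and $\beta\lambda\le\kappa<1$. Every strategy $g$ satisfies*
$$e(g)\ge\frac2{1-\lambda\kappa}-\frac1{1-\kappa^2}\left[1+\frac{\beta(\lambda-\kappa)^2}{(1-\beta)(1-\beta\lambda^2)}+\frac{(1-\beta^2\lambda^2)\,q\,r(g)}{\beta(1-\lambda\kappa)^2\,\underline D(\beta)}\right]. \tag{9}$$
*In particular, the choice $\kappa=\beta\lambda$ gives*
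$$e(g)\ge\theta(\beta)-\frac{\theta(\beta)^2\,q\,r(g)}{\beta\,\underline D(\beta)}. \tag{10}$$

*Proof.* See Appendix B. ∎

The proof constructs a perturbation of the noise that moves $m_t$ and changes none of the received reports. Lemma 2 is applied to the damped matrix $\beta A$, which makes the correction for each report local in time.

### B. Random polling

Fix $p_1,\dots,p_n\in(0,q]$ and a symmetric gain matrix $K$. *Random polling* sends a request to node $i$ with probability $p_i/q$, independently across nodes and times. Its rate is $\sum_ip_i/q$. It is called *uniform* if all $p_i$ are equal.

Let $\Delta_t$ be the diagonal matrix whose $i$-th entry is $1/p_i$ if node $i$ delivers a credible report at time $t$, and zero otherwise. This is the inverse-probability weighting of [19]. Starting from $\hat s_0=0$, set
$$\hat s_t=A\hat s_{t-1}+K\Delta_t(s_t-A\hat s_{t-1}),\qquad\hat m_t=v^\intercal\hat s_t. \tag{11}$$
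Only credible reports enter this update.

**Lemma 3.** *Suppose that $X,P\succeq0$ and a number $N>0$ satisfy*
$$P=AXA+I,\qquad X=(I-K)P(I-K)+NK^2,\qquad(1-p_i)P_{ii}\le Np_i\quad(i\in\mathbb N_n). \tag{12}$$
*Then random polling with estimator (11) has error at most $v^\intercal Xv$.*

*Proof.* See Appendix C. ∎

**Theorem 3.** *Let Assumption 1 hold. Let $\beta\in(0,1)$ be such that $p_i:=(1-\beta)d_i(\beta)\le q$ for all $i$, which is the case if $1-\beta\le q$. Random polling with these probabilities and $K=(1-\beta)I$ satisfies*
$$e(g)\le\beta\,\theta(\beta),\qquad q\,r(g)=(1-\beta)\,\overline D(\beta).$$

*Proof.* Write $\alpha=1-\beta$ and $\theta=\theta(\beta)$. Take
$$N=\beta\theta/\alpha,\qquad X=\beta\theta(1-\beta^2\lambda^2)G(\beta),\qquad P=AXA+I.$$
The second condition in (12) becomes $(I-\beta^2A^2)X=(\beta^2+\alpha\beta\theta)I$. It holds because $\theta(1-\beta^2\lambda^2-\alpha)=\beta$.

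Next, $X_{ii}=\beta\theta p_i/\alpha$ and $X=\beta^2P+\alpha\beta\theta I$, so $P_{ii}=\theta(p_i-\alpha^2)/(\alpha\beta)$. The third condition becomes $(1-p_i)(p_i-\alpha^2)\le\beta^2p_i$, which is equivalent to $(p_i-\alpha)^2\ge0$. Finally, $v^\intercal Xv=\beta\theta$, and Lemma 3 applies. ∎

**Remark 3.** A census that arrives independently with probability $1-\beta$ at each step also has error $\beta\theta(\beta)$, the solution of $e=\beta(\lambda^2e+1)$. Theorem 3 thus replaces the $n$ reports of each census by $\overline D(\beta)$ scattered reports. Its proof uses only the independence and the first two moments of the noises, so it does not need them to be Gaussian.

### C. Comparison of the bounds

**Theorem 4.** *Let Assumption 1 hold, let the network be homogeneous, and let $0<r<n/2$. Poll every node independently with probability $2r/n$ at each step. With a suitable scalar gain in (11), the error is at most $2e(g)+1$ for every strategy $g$ with $r(g)\le r$.*

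*Proof.* The function $(1-\beta)D(\beta)$ is continuous. It tends to $n$ as $\beta\to0$ and to zero as $\beta\to1$. Choose $\beta$ with $(1-\beta)D(\beta)=2qr$. Theorem 3 applies with $p_i=2qr/n<q$ and gives error at most $\beta\theta$, where $\theta=\theta(\beta)\le1/(1-\beta)$.

If $\beta\le1/2$, then $\beta\theta\le1$ and we are done. Otherwise, (10) gives
$$2e(g)\ge2\theta-\frac{(1-\beta)\theta^2}{\beta}\ge\theta\Big(2-\frac1\beta\Big).$$
Hence $\beta\theta-2e(g)\le\theta(1-\beta)^2/\beta\le(1-\beta)/\beta\le1$. ∎

When $\lambda=1$, a census that is $y$ steps old leaves error $y$, so the error can be read as an age. In this case it is convenient to write the tolerated error as $T-1$.

**Corollary 1.** *Let Assumption 1 hold with $\lambda=1$. Let $T>1$, $qT\ge1$ and $\beta=1-1/T$. Then*
$$\frac{\underline D(\beta)}{8qT}\le r^*(T-1)\le\frac{\overline D(\beta)}{qT}. \tag{13}$$

*Proof.* The upper bound is Theorem 3. For the lower bound, apply (10) at $\beta'=1-1/(2T)$, where $\theta(\beta')=2T$. If $e(g)\le T-1$, then
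$$q\,r(g)\ge\frac{\beta'(T+1)}{4T^2}\,\underline D(\beta')\ge\frac{\underline D(\beta')}{4T}.$$
Moreover, $1-\beta'^2\ge(1-\beta^2)/2$ and $G_{ii}(\beta')\ge G_{ii}(\beta)$. Thus $\underline D(\beta')\ge\underline D(\beta)/2$. ∎

**Remark 4.** The binary model of [1] is the one-node network formed by $m_t$ itself, with each request standing for $n$ reports. By (13) with $D=1$, the best census strategy uses between $n/(8qT)$ and $n/(qT)$ reports per step. In a homogeneous averaging network, the best possible saving over a census is therefore of order $n/D(\beta)$. The modes that are irrelevant to a census determine the cost of polling, even though only one mode is being estimated.

## V. Large Averaging Networks: Asymptotic Analysis

Let the network be homogeneous with $\lambda=1$. Then $A$ is the transition matrix of a random walk. For $T>1$, define its discounted Green function at even times by
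$$\Gamma(T)=G_{ii}(1-1/T)=\sum_{k\ge0}(1-1/T)^{2k}(A^{2k})_{ii}. \tag{14}$$
This does not depend on $i$.

**Theorem 5.** *Let Assumption 1 hold, and let the network be homogeneous with $\lambda=1$. If $0<\varepsilon<1$ and $\varepsilon(T-1)\ge2/q$, then*
$$(1-\varepsilon^2)\Big(1-\frac1{\varepsilon T}\Big)\Gamma(\varepsilon T)\ \le\ \frac{qT^2}{n}\,r^*(T-1)\ \le\ (1+\varepsilon^2)\frac T{T-1}\,\Gamma(T/\varepsilon). \tag{15}$$
*The upper bound is achieved by uniform random polling with $K=\big(\varepsilon I+(1-\varepsilon)vv^\intercal\big)/T$.*

*Proof.* See Appendix D. ∎

**Corollary 2.** *Fix $q$. Consider a sequence of networks as in Theorem 5, together with values $T\to\infty$, such that $\Gamma(cT)/\Gamma(T)\to1$ for every fixed $c>0$. Then*
$$r^*(T-1)=(1+o(1))\,\frac{n\,\Gamma(T)}{qT^2},$$
*and uniform random polling attains this rate.*

*Proof.* Divide (15) by $\Gamma(T)$ and pass to the limit with $\varepsilon$ fixed. Then let $\varepsilon\to0$. For the polling strategy, let $\varepsilon$ tend to zero sufficiently slowly along the sequence. ∎

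In this regime, a careful choice of nodes or times brings no gain to first order, and neither does adaptation to the reports.

## VI. The Certainty Threshold

In [1], the certainty threshold is defined through an upper bound on the cost of estimating. Here we use the term for the exact price at which collection ceases to pay.

**Theorem 6.** *Let Assumptions 1 and 2 hold. Never sending a request minimizes $J$ if and only if*
$$\ell\ge\ell^*:=\frac{q}{(1-\lambda^2)(1-\gamma\lambda^2)\,\underline D(1)}. \tag{16}$$
*If $\ell<\ell^*$, a single request to a node maximizing $(v^i)^2/G_{ii}(1)$ already lowers the cost.*

*Proof.* Without requests, the least cost is $J_0=\sum_t\gamma^{t-1}\operatorname{Var}(m_t)$. For $\tau\le t$, we have $\operatorname{Cov}(m_t,s^i_\tau)=\lambda^{t-\tau}v^i/(1-\lambda^2)$. Hence
$$\frac{\operatorname{Cov}(m_t,s^i_\tau)^2}{\operatorname{Var}(s^i_\tau)}=\frac{\lambda^{2(t-\tau)}(v^i)^2}{(1-\lambda^2)\,d_i(1)}\le\frac{\lambda^{2(t-\tau)}}{(1-\lambda^2)\,\underline D(1)},$$
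with equality at a maximizing node. The expected number of credible reports at time $\tau$ is $q\,\mathbb E|a_\tau|$. Lemma 1 and Theorem 1 therefore give
$$\mathbb E(m_t-\hat m_t)^2\ge\operatorname{Var}(m_t)-\frac{q}{(1-\lambda^2)\underline D(1)}\sum_{\tau=1}^t\lambda^{2(t-\tau)}\,\mathbb E|a_\tau| .$$
Multiplying by $\gamma^{t-1}$ and summing over $t$, we obtain
$$J(g)\ge J_0+(\ell-\ell^*)\sum_{\tau\ge1}\gamma^{\tau-1}\mathbb E|a_\tau| .$$
This proves sufficiency. Conversely, one request to a maximizing node at time 1, followed by the conditional-mean estimator, costs exactly $J_0+\ell-\ell^*$. ∎

Applied to the one-node network of Remark 4, the theorem shows that the threshold per report for a census is (16) with $\underline D(1)$ replaced by $n$. Allowing individual requests thus raises the threshold by exactly the factor $n/\underline D(1)$.

## VII. Applications

### A. A sensor network on a lattice

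**Example 1.** Place $n=L^d$ nodes on a torus of fixed dimension $d$. Each node gives weight $1/2$ to itself and $1/(4d)$ to each neighbor. Fix $q$, and let $T\to\infty$ with $L\ge T^2$.

Before time $L$, the return probabilities equal those of the lazy walk on $\mathbb Z^d$. Later times contribute $o(1)$ to $\Gamma(cT)$ for fixed $c$. By the local central limit theorem [20], the lazy walk on $\mathbb Z^d$ is at its starting point at time $k$ with probability $(1+o(1))(d/(\pi k))^{d/2}$. Summing in (14), we find that $\Gamma(cT)\sim\sqrt{cT}/2$ for $d=1$ and $\Gamma(cT)\sim(\log T)/\pi$ for $d=2$. For $d\ge3$, it converges to $\Gamma_d$, the expected number of visits to the origin at even times, including time zero.

Theorem 5, Corollary 2 and Remark 4 give the following rates.

| Network and type of strategy | Least rate for error $T-1$ |
|---|---|
| Any $d$, census only | $\Theta\big(n/(qT)\big)$ |
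| $d=1$, all strategies | $\Theta\big(n/(qT^{3/2})\big)$ |
| $d=2$, all strategies | $(1+o(1))\,n\log T/(\pi qT^2)$ |
| $d\ge3$, all strategies | $(1+o(1))\,n\Gamma_d/(qT^2)$ |

Dimension two is critical, as it is for network coherence [15].

### B. A well-connected social network

**Example 2.** Consider homogeneous averaging networks with $|\lambda_j|\le\rho$ for all $j\ge2$, where $\rho<1$ and $q$ are fixed. Let $T\to\infty$ with $T=o(n)$. The dominant mode contributes at most $cT/n=o(1)$ to $\Gamma(cT)$. The other modes contribute $(1+o(1))\,n^{-1}\sum_{j\ge2}(1-\lambda_j^2)^{-1}$, which is bounded away from zero. Corollary 2 gives
$$r^*(T-1)=\frac{1+o(1)}{qT^2}\sum_{j=2}^n\frac1{1-\lambda_j^2}.$$
The sum is the total steady-state mean-square deviation from consensus studied in [14]. Within this class, the weights that minimize disagreement also minimize the cost of monitoring, to first order.

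For a numerical case, let $A=vv^\intercal$, $n=10^6$, $q=1$ and $T=1000$. Here $1\le\Gamma(x)\le1+x/n$. Taking $\varepsilon=0.1$ in (15) places the optimal rate between $0.98$ and $1.03$ reports per step. A periodic census with the same error has period $1999$ and uses about $500$ reports per step.

### C. The star and the complete graph

**Example 3.** Following [1, Example 2], give every edge the weight $b/(n-1)$, where $b\in(0,1)$ is fixed, and let Assumption 2 hold.

For the complete graph, $\lambda=b$ and the other eigenvalues equal $-b/(n-1)$. Thus $\underline D(1)\sim n(1-b^2)$, and
$$\ell^*\sim\frac{q}{n(1-b^2)^2(1-\gamma b^2)}\qquad(n\to\infty).$$

For the star, the nonzero eigenvalues are $\pm\lambda$ with $\lambda=b/\sqrt{n-1}$. Their eigenvectors have the same squared entries, so $d_i(1)\ge2(v^i)^2$. Equality holds at the center, where $(v^i)^2=1/2$. Hence $\underline D(1)=2$ and $\ell^*\to q/2$.

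With a census, both thresholds are of order $1/n$ and the complete graph has the larger one, in line with the comparison in [1]. With individual requests, the order is reversed for large $n$, and the threshold of the star is larger by a factor of order $n$.

## VIII. Conclusions

We studied the number of individual reports needed to track the dominant mode of a nonnegative symmetric Gaussian network. One interpolation lemma gave both a subadditivity inequality and a lower bound for all adaptive strategies. These yielded the exact certainty threshold for stable stationary networks, and the near-optimality of random polling for homogeneous ones.

The optimal rate remains undetermined when $\underline D$ and $\overline D$ are far apart. We do not know whether the factors of two in Theorem 4 are best possible, or what the leading constant is on the ring. The lower bounds rely on Gaussian noise, and it would be interesting to find a counterpart for the finite-state model of [1].

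## Appendix A: Proof of Lemma 2

If $\Omega$ is empty, take $y=0$. Assume from now on that it is not.

**Part 1: A maximum principle.** We use the following classical domination property. If $b\ge0$ and $B^2b\le b$, then
$$\frac{b^i}{G_{ii}}\,G\delta_i\le b\qquad\text{for every } i. \tag{17}$$
To see this, let $u=(b^i/G_{ii})G\delta_i-b$. Then $u^i=0$. Since $(I-B^2)G\delta_i=\delta_i$, we also have $u^j\le(B^2u)^j$ for $j\ne i$. The positive part $u_+$ therefore satisfies $u_+\le B^2u_+$. Iterating gives $u_+\le B^{2k}u_+\to0$, which proves (17).

By (6), $B^2h_\sigma\le Bh_{\sigma-1}\le h_\sigma$, so (17) applies to every $h_\sigma$. Iterating (6) also gives $B^{|\tau-\sigma|}h_\sigma\le h_\tau$ for all $\sigma,\tau\le t$.

**Part 2: One point.** For $z=(i,\sigma)\in\Omega$, define
$$y_\tau(z)=\frac{h^i_\sigma}{G_{ii}}\,B^{|\tau-\sigma|}G\delta_i .$$
By Part 1, $0\le y_\tau(z)\le B^{|\tau-\sigma|}h_\sigma\le h_\tau$. Moreover, $y(z)$ equals $h$ at $z$. The input $f_\tau(z)=y_\tau(z)-By_{\tau-1}(z)$ is zero for $\tau>\sigma$, while
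$$f_\tau(z)=\frac{h^i_\sigma}{G_{ii}}\,B^{\sigma-\tau}\delta_i\qquad(\tau\le\sigma).$$
Since $B$ is symmetric, $\sum_{k\ge0}\|B^k\delta_i\|^2=G_{ii}$. Hence
$$\sum_{\tau\le t}\|f_\tau(z)\|^2=\frac{(h^i_\sigma)^2}{G_{ii}}. \tag{18}$$

**Part 3: The envelope.** Call a sequence $y'$ *admissible* if, for all $\tau\le t$,
$$y'_\tau\ge By'_{\tau-1}\quad\text{and}\quad y'_\tau\ge\max_{z\in\Omega}y_\tau(z).$$
The sequence $h$ is admissible. Let $y$ be the entrywise infimum of all admissible sequences. Because $B$ is nonnegative, $y$ is itself admissible. Thus $y(z)\le y\le h$ for every $z\in\Omega$, and so $y=h$ on $\Omega$.

We claim that
$$y_\tau=\max\Big\{By_{\tau-1},\ \max_{z\in\Omega}y_\tau(z)\Big\}.$$
If an entry of $y_\tau$ exceeded the right side, we could lower it. This would preserve the constraints at time $\tau+1$, because $B$ is nonnegative, and would contradict minimality.

Let $f_\tau=y_\tau-By_{\tau-1}\ge0$. If $f^j_\tau>0$, the claim shows that $y^j_\tau=y^j_\tau(z)$ for some $z\in\Omega$. Since $By_{\tau-1}\ge By_{\tau-1}(z)$, it follows that $f^j_\tau\le f^j_\tau(z)$. In every case, therefore,
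$$(f^j_\tau)^2\le\sum_{z\in\Omega}f^j_\tau(z)^2 .$$
Summing over $j$ and $\tau$ and using (18) proves (7). ∎

## Appendix B: Proof of Theorem 2

**Part 1: An unobserved perturbation.** Fix $t\ge1$ and a deterministic set $\Omega\subseteq\mathbb N_n\times\mathbb N_t$. Let $c=1/(1-\lambda\kappa)$ and $h_\tau=c\kappa^{t-\tau}v$ for all integers $\tau\le t$. Since $\beta\lambda\le\kappa<1$, condition (6) holds with $B=\beta A$. Lemma 2 gives a sequence $y$ with $0\le y\le h$, $y=h$ on $\Omega$, and
$$Q_{\beta A}(y)\le W_t(\Omega):=\frac{c^2(1-\beta^2\lambda^2)}{\underline D(\beta)}\sum_{(i,\tau)\in\Omega}\kappa^{2(t-\tau)}. \tag{19}$$
The sequence $x=h-y$ vanishes on $\Omega$ and satisfies $0\le x\le h$. All series below converge absolutely, since $h$ decays geometrically into the past.

Define
$$Z=x_1^\intercal w_1+\sum_{\tau=2}^t(x_\tau-Ax_{\tau-1})^\intercal w_\tau .$$
By (1) and induction, $\operatorname{Cov}(s_\tau,Z)=x_\tau$ for $1\le\tau\le t$. In particular, $Z$ is uncorrelated with $s_\Omega$. Also, $\operatorname{Var}Z\le Q_A(x)+\|x_1\|^2$. Expanding the inequality $\mathbb E(m_t-\mathbb E[m_t\mid s_\Omega]-Z)^2\ge0$ gives
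$$V_t(\Omega)\ge2v^\intercal x_t-Q_A(x)-c^2\kappa^{2(t-1)}. \tag{20}$$

**Part 2: Its cost.** Put $\mu_k=v^\intercal y_{t-k}$. Since $h_\tau-Ah_{\tau-1}=\kappa^{t-\tau}v$,
$$\begin{aligned}2v^\intercal x_t-Q_A(x)&=2c-2\mu_0-\frac1{1-\kappa^2}+2\sum_{k\ge0}\kappa^k(\mu_k-\lambda\mu_{k+1})-Q_A(y)\\&=2c-\frac1{1-\kappa^2}-2(\lambda-\kappa)\sum_{k\ge1}\kappa^{k-1}\mu_k-Q_A(y).\end{aligned} \tag{21}$$

To compare $Q_A$ with $Q_{\beta A}$, use the identity
$$\|y_\tau-\beta Ay_{\tau-1}\|^2=\beta\|y_\tau-Ay_{\tau-1}\|^2+(1-\beta)\big(\|y_\tau\|^2-\beta\|Ay_{\tau-1}\|^2\big).$$
Sum it over $\tau\le t$, and use $\|A\|=\lambda$ and $\|y_{t-k}\|\ge|\mu_k|$. With $\nu=(1-\beta)(1-\beta\lambda^2)>0$, this yields
$$W_t(\Omega)\ge Q_{\beta A}(y)\ge\beta\,Q_A(y)+\nu\sum_{k\ge1}\mu_k^2. \tag{22}$$
For each $k\ge1$, completing the square gives
$$\frac\nu\beta\,\mu_k^2-2(\lambda-\kappa)\kappa^{k-1}\mu_k\ge-\frac\beta\nu(\lambda-\kappa)^2\kappa^{2(k-1)} .$$
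Combining this with (20)–(22), we obtain
$$V_t(\Omega)\ge2c-\frac{1+\beta(\lambda-\kappa)^2/\nu}{1-\kappa^2}-\frac{W_t(\Omega)}\beta-c^2\kappa^{2(t-1)}. \tag{23}$$

**Part 3: Averaging.** Apply (23) to each value of the random set $\Omega_t$ and use Lemma 1. The credibility variables at time $\tau$ are independent of $a_\tau$, so the expected number of credible reports at that time is $q\,\mathbb E|a_\tau|$. By (19),
$$\sum_{t=1}^H\mathbb E\,W_t(\Omega_t)\le\frac{c^2(1-\beta^2\lambda^2)\,q}{(1-\kappa^2)\,\underline D(\beta)}\sum_{\tau=1}^H\mathbb E|a_\tau| .$$
The last term of (23) is summable in $t$. Dividing by $H$ and letting $H\to\infty$ proves (9).

For $\kappa=\beta\lambda$, we have $c=\theta(\beta)$ and $1+\beta(\lambda-\kappa)^2/\nu=(1-\kappa^2)\theta(\beta)$. Substituting these in (9) gives (10). ∎

## Appendix C: Proof of Lemma 3

We follow the monotonicity argument used for modified Riccati equations [8]. Let $P_t$ and $X_t$ be the second-moment matrices of $s_t-A\hat s_{t-1}$ and $s_t-\hat s_t$, respectively. Then $P_{t+1}=AX_tA+I$, and
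$$s_t-\hat s_t=(I-K\Delta_t)(s_t-A\hat s_{t-1}).$$
The matrix $\Delta_t$ is independent of the last factor. Its diagonal entries are independent, with mean one and variances $(1-p_i)/p_i$. Hence $X_t=\Phi(P_t)$, where
$$\Phi(M)=(I-K)M(I-K)+K\operatorname{diag}\Big(\frac{1-p_i}{p_i}M_{ii}\Big)K .$$

The map $\Phi$ is linear and preserves $\preceq$. By (12), $\Phi(P)\preceq X$. Thus
$$A\Phi(P)A\preceq P-I\preceq\rho P,\qquad \rho=1-1/\|P\|\in[0,1).$$
Since $P\succeq I$, there is $C\ge0$ with $P_1\preceq(1+C)P$. If $P_t\preceq(1+C\rho^{t-1})P$, then
$$P_{t+1}\preceq(1+C\rho^{t-1})(P-I)+I\preceq(1+C\rho^t)P .$$
By induction, $X_t\preceq(1+C\rho^{t-1})X$ for all $t$. The lemma follows because $\mathbb E(m_t-\hat m_t)^2=v^\intercal X_tv$. ∎

## Appendix D: Proof of Theorem 5

Write $\alpha=1/T$.

**Part 1: Lower bound.** In (9), take $\lambda=1$, $\kappa=1-\alpha$ and $\beta=1-\alpha/\varepsilon$. The hypotheses ensure that $0<\beta\le\kappa$. Homogeneity gives $(1-\beta^2)/\underline D(\beta)=1/(n\Gamma(\varepsilon T))$. If $e(g)\le T-1$, then
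$$\frac{1-\alpha}\alpha\ge\frac2\alpha-\frac1{\alpha(2-\alpha)}\left[1+\beta\varepsilon^2+\frac{q\,r(g)}{\beta\alpha^2n\,\Gamma(\varepsilon T)}\right].$$
The bracket is therefore at least $(1+\alpha)(2-\alpha)\ge2$. It follows that
$$q\,r(g)\ge(1-\varepsilon^2)\,\beta\alpha^2n\,\Gamma(\varepsilon T),$$
which is the left inequality in (15).

**Part 2: Upper bound.** Choose an orthonormal eigenbasis of $A$ whose first vector is $v$. In this basis, $K$ is diagonal, with first entry $\alpha$ and all other entries $\varepsilon\alpha$. Let $N=(1-\alpha)/\alpha^2$. Define $P$ and $X$ to be diagonal in the same basis, with eigenvalues
$$P^{(1)}=\frac1\alpha,\qquad X^{(1)}=\frac{1-\alpha}\alpha,$$
and, for $j\ge2$,
$$P^{(j)}=\frac{1+\varepsilon^2(1-\alpha)\lambda_j^2}{1-(1-\varepsilon\alpha)^2\lambda_j^2},\qquad X^{(j)}=(1-\varepsilon\alpha)^2P^{(j)}+\varepsilon^2(1-\alpha).$$
Substitution verifies the two equalities in (12).

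We have $P\preceq(1+\varepsilon^2)\,G(1-\varepsilon\alpha)$. For $j\ge2$ this is immediate from the formula for $P^{(j)}$. For $j=1$ it follows from
$$\frac{1+\varepsilon^2}{1-(1-\varepsilon\alpha)^2}\ge\frac{1+\varepsilon^2}{2\varepsilon\alpha}\ge\frac1\alpha .$$
Consequently, $P_{ii}\le(1+\varepsilon^2)\Gamma(T/\varepsilon)$ at every node.

Set $p_i=p:=(1+\varepsilon^2)\Gamma(T/\varepsilon)/N$ for all $i$. Then the inequality in (12) holds. Since $\Gamma(T/\varepsilon)\le T/\varepsilon$, we also have $p\le2/(\varepsilon(T-1))\le q$, so the strategy is well defined. By Lemma 3, its error is at most $X^{(1)}=T-1$. Its rate is $np/q$, and $N=T(T-1)$, which gives the right inequality in (15). ∎
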